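# Sparse Solutions of Row-Sparse Linear Systems: Optimal Exponential Bounds for Listing Minimal Supports

Claude

*Autonomous unpublished manuscript*

**Abstract**

We list the minimal supports of size at most $k$ of the nonnegative solutions to a rational linear system with at most $r\ge2$ nonzeros per row. For equations we do this in $O^*(r^k)$ time. This improves the $O^*((r-1+2/(r-1))^{2k})$ bound of Damaschke and answers his question about an $O^*((cr)^k)$ algorithm, with $c=1$. For inequalities we obtain $O^*(\beta_r^k)$ time, where $\beta_2=2$ and $\beta_r=(r-1)^{r-1}/(r-2)^{r-2}<e(r-1)$ for $r\ge3$. Both algorithms are deterministic, use polynomial space, and allow coefficients of either sign. For every $r\ge2$, both bases are optimal for explicit listing. For equations this holds already for $0,1$-matrices, whereas the matching examples for inequalities with $r\ge3$ use both signs.

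**Keywords:** sparse solution, linear equations, linear inequalities, parameterized enumeration, search tree, set-pair inequality

## 1 Introduction

Consider a system of $m$ linear equations or inequalities in $n$ variables, with a rational matrix $A=(a_{ij})$ and a rational right-hand side $b$. Suppose that every row of $A$ is *$r$-sparse*, that is, has at most $r$ nonzero entries. We look for the inclusion-minimal sets of at most $k$ variables that carry a nonnegative solution.

Damaschke [5] studied this problem for nonnegative $A$ and $b$, motivated by the inference of protein mixtures from measured peptides. In that application a mixture contains few proteins and a peptide occurs in few candidate proteins, so both $k$ and $r$ are small. Exact measurements lead to equations, and measurements with error bounds lead to inequalities.

**Formal notation and results.** We write $A[C]$ for the restriction of $A$ to a column set $C$, and $A[R,C]$ for its further restriction to a row set $R$. Vectors are restricted in the same way. The support $\operatorname{supp}x$ is the set of all $j$ with $x_j\ne0$. As in [5], a column set is *feasible* if it is the support of a nonnegative solution, and *minimal feasible* if, in addition, none of its proper subsets is feasible. Throughout, we assume that $r\ge2$ and that $x=0$ is not a solution. The $O^*$ notation hides a polynomial in the input length that does not depend on $r$ or $k$.

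For equations with nonnegative coefficients, the minimal feasible sets of size at most $k$ can be listed in $O^*(r^{2k})$ time, and a succinct enumeration can be computed in $O^*((r-1+2/(r-1))^{2k})$ time [5, Theorems 6 and 10]. We know of no later improvement. The same paper asks for a bound of the form $O^*((cr)^k)$. In Section 2 we show that there are at most $r^k$ such sets, and we list them in $O^*(r^k)$ time, without any assumption on signs.

In Sections 3 and 4 we extend the result to inequalities. Define

$$\beta_2=2,\qquad \beta_r=\frac{(r-1)^{r-1}}{(r-2)^{r-2}}\quad(r\ge3).$$

A system of $r$-sparse inequalities has at most $\beta_r^k$ minimal feasible sets of size at most $k$, and we list them in $O^*(\beta_r^k)$ time. The table compares the bases of the exponential factors, rounded to two decimals.

| | $r=3$ | $r=4$ | $r=5$ | $r=10$ |
|---|---|---|---|---|
| equations [5] | 9 | 13.44 | 20.25 | 85.05 |
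| equations, Theorem 5 | 3 | 4 | 5 | 10 |
| inequalities, Theorem 17 | 4 | 6.75 | 9.48 | 23.09 |

Section 5 shows that neither base can be lowered if the sets are to be listed explicitly. For inequalities with $r\ge3$ these examples use both signs. We also show that, for large $r$, mixed inequalities with $0,1$-coefficients already need a base larger than $1.44r$. Section 6 names some remaining questions.

**Related literature.** Two further algorithms in [5] are incomparable with ours. For 2-sparse equations, an implicit description of all minimal feasible sets is computed in polynomial time. For inequalities, group testing gives fixed-parameter tractability in $k$ and the total number of minimal feasible sets of all sizes. That method does not need sparse rows, but its second parameter is not bounded in terms of $r$ and $k$.

The bound $O^*(r^k)$ equals the classical bound for listing the minimal hitting sets of size at most $k$ in a hypergraph of rank $r$. Finding just one hitting set can be done faster [11], and even in time subexponential in $k$ for fixed $r$, given the recently reported subexponential satisfiability algorithms [9]. Such results do not affect explicit listing, where the output size is the obstacle.

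Over the two-element field a support determines its vector, so one can branch on any violated equation. The parameterized complexity of that case is studied in [1]. Dumer, Kovalev and Pryadko [6] use such branching to find light codewords of codes with sparse parity checks, with a base that grows with the field size. Our search tree for equations has the same size bound over all fields.

For inequalities we build on several known ideas. We count optima by random sampling, in the manner of Clarkson and Shor [4], through a set-pair inequality of Tuza [12]. We connect the optima as in Matoušek's work on optimization with few violated constraints [10], and we traverse them by reverse search [2]. Degeneracy is removed by Charnes' perturbation [3]. The new step, which yields the exact base, is Lemma 10: one variable in every connected component of the tight rows can be left out of the sampling condition.

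## 2 An Optimal Branching Algorithm for Systems of Equations

Suppose that we have found a part $C$ of a minimal feasible set $S$, and that a tentative solution on $C$ violates some row. This row need not contain a column of $S\setminus C$, since the violation may be repaired by changing the values on $C$. The algorithms behind the exponent $2k$ in [5] spend extra branches on this possibility. We avoid those branches by choosing the rows such that, on the way to $S$, they always come from one fixed set of $|S|$ rows that can be matched to $S$.

Nonnegativity plays no role in the search, so we work over an arbitrary field, with $b\neq0$. Call a column set $S$ *minimal spanning* if $b$ lies in the span of $S$ but not in the span of a proper subset. Such a set is linearly independent. The first lemma is standard (compare [5, Lemma 1]).

**Lemma 1** *Over the reals, the minimal feasible sets of $Ax=b$ are exactly the minimal spanning sets $S$ for which the unique solution of $A[S]\,x[S]=b$ is positive.*

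**Proof.** Let $S$ be minimal feasible. If its columns were dependent, we could move a positive solution along a kernel vector of $A[S]$ until the first entry vanishes, contradicting minimality. Hence the representation of $b$ by $S$ is unique. It is positive, so no proper subset spans $b$. The converse is immediate. $\diamond$

The *leading row* of a nonzero vector is the index of its first nonzero entry. For a column set $C$, let $W(C)$ be the space spanned by $b$ and the columns in $C$. Let $L(C)$ be the set of leading rows of all nonzero vectors in $W(C)$. Gaussian elimination yields a basis of $W(C)$ with distinct leading rows, and every nonzero combination of this basis has one of these leading rows. Thus $L(C)$ is easy to compute, and

$$|L(C)|=\dim W(C),\qquad C\subseteq C'\ \Longrightarrow\ L(C)\subseteq L(C'). \tag{1}$$

**Lemma 2** *For every minimal spanning set $S$ there is a bijection $\mu:L(S)\to S$ with $a_{i,\mu(i)}\ne0$ for all $i\in L(S)$.*

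**Proof.** The columns in $S$ form a basis of $W(S)$, so $A[L(S),S]$ is a square matrix. Every nontrivial combination of these columns is nonzero in its leading row, which belongs to $L(S)$. Hence the matrix is nonsingular. Any nonzero term in the permutation expansion of its determinant gives $\mu$. $\diamond$

**Definition 3** *The nodes of the search tree are sequences $(j_1,\dots,j_t)$ of distinct columns, and the root is the empty sequence. Write $C_t=\{j_1,\dots,j_t\}$. A node is* open *if $\dim W(C_t)=t+1$. The* branching row *$i_t$ of an open node is the unique element of $L(C_t)\setminus L(C_{t-1})$. At the root it is the leading row $i_0$ of $b$. The children of an open node arise by appending a column $j\notin C_t$ with $a_{i_t,j}\ne0$. Other nodes have no children.*

All ancestors of an open node are open. By (1), the branching row is therefore well defined, and $i_0,\dots,i_t$ are the $t+1$ distinct elements of $L(C_t)$. Every node has at most $r$ children. Note that a column passed over at one node remains available further down.

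**Lemma 4** *Let $S$ be minimal spanning, and let $\mu$ be any bijection as in Lemma 2. The rule $j_{t+1}=\mu(i_t)$ defines a path from the root to a leaf with column set $S$.*

**Proof.** Suppose that the rule has produced a node of depth $t<|S|$, with $C_t=\mu(\{i_0,\dots,i_{t-1}\})$. As a proper subset of $S$, the set $C_t$ is independent and does not span $b$. So the node is open. By (1) we have $i_t\in L(S)$, hence $\mu(i_t)$ is defined. Since $i_t$ differs from $i_0,\dots,i_{t-1}$ and $\mu$ is injective, $\mu(i_t)\notin C_t$. Since $a_{i_t,\mu(i_t)}\neq0$, appending $\mu(i_t)$ gives a child.

After $|S|$ steps the column set is $S$. This node is not open, because $S$ spans $b$. $\diamond$

This gives the result for equations.

**Theorem 5** *A system $Ax=b$ with $r$-sparse rows has at most $r^k$ minimal feasible sets of size at most $k$. They can be listed without repetition in $O^*(r^k)$ time and polynomial space. The same holds for the minimal spanning sets over any field, if field operations have unit cost.*

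**Proof.** The search tree, cut off at depth $k$, has at most $r^k$ leaves. By Lemma 4, every minimal spanning set of size at most $k$ appears at one of them.

Traverse this tree depth first. At a leaf with column set $S$, test whether $S$ is independent and represents $b$ with nonzero coefficients only. For minimal feasible sets, require positive coefficients (Lemma 1). If the test succeeds, compute a bijection $\mu$ from the set $S$ by a fixed bipartite matching algorithm. Output $S$ if the current path is the one that Lemma 4 assigns to this $\mu$. Thus every desired set is output exactly once.

All eliminations are performed on submatrices of the input, so they take polynomial time for rational data. $\diamond$

The homogeneous case saves one branch. A *circuit* is a minimal dependent set of columns.

**Corollary 6** *Over any field, each column of a matrix with $r$-sparse rows lies in at most $(r-1)^{k-1}$ circuits of size at most $k$. These circuits can be listed with $O^*((r-1)^k)$ operations.*

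**Proof.** A zero column lies in only one circuit. Otherwise take the given column as $b$ and the other columns as $A$. The circuits through $b$ correspond to the minimal spanning sets. The row $i_t$ is the leading row of a vector in $W(C_t)$, so one of its at most $r$ nonzeros lies in $b$ or in $C_t$. Hence every node has at most $r-1$ children, and depth $k-1$ suffices. $\diamond$

## 3 The Number of Minimal Feasible Sets for Systems of Inequalities

Since signs are arbitrary, any mixture of the relations $\le$, $\ge$, $=$ can be written as $Ax\le b$. After scaling the rows, $A$ and $b$ are integral. Call a column set *sufficient* if it contains the support of a nonnegative solution. The minimal feasible sets are exactly the minimal sufficient sets.

A system of inequalities is *nondegenerate* if at most $|\operatorname{supp}z|$ of its rows are tight at each nonnegative solution $z$. Sign constraints do not count as rows. We first enforce this property by the perturbation of [3]. Let $H\ge1$ be the largest absolute value of an entry of $A$ or $b$, and put

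$$\Delta=m!\,H^m,\qquad \varepsilon=\frac1{\Delta+2},\qquad b'_i=b_i+\varepsilon^i .$$

These numbers have polynomial length. Note that $\Delta$ bounds the minors of every matrix with at most $m$ rows and entries in $[-H,H]$.

**Lemma 7** *The systems $Ax\le b$ and $Ax\le b'$ have the same sufficient sets. Moreover, $Mz\le b'[R]$ is nondegenerate for every row set $R$ and every integer matrix $M$ with $|R|$ rows and entries in $[-H,H]$.*

**Proof.** A set that is sufficient for $b$ is sufficient for $b'\ge b$. Suppose that $C$ is not sufficient for $b$. Then

$$\min\{\tau : A[C]\,x-\tau\mathbf 1\le b,\ x\ge0,\ \tau\ge0\}$$

is positive and is attained at a vertex. By Cramer's rule it is at least $1/\Delta>\varepsilon$. So $C$ is not sufficient for $b'$ either.

Next, suppose that more than $|\operatorname{supp}z|$ rows are tight at $z$. Their restrictions to $\operatorname{supp}z$ are dependent. Cramer's rule, applied to a minimal dependent subfamily, gives a nontrivial dependence with integer coefficients $|\lambda_i|\le\Delta$. It follows that

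$$\sum_i\lambda_ib_i+\sum_i\lambda_i\varepsilon^i=0 .$$

The left side is the value at $\varepsilon$ of a nonzero integer polynomial. If its lowest nonzero term has degree $h$, this term has absolute value at least $\varepsilon^h$. The higher terms total at most $\Delta\varepsilon^{h+1}/(1-\varepsilon)<\varepsilon^h$ in absolute value, a contradiction. $\diamond$

The next definition and three lemmas concern any polyhedron $P=\{z\ge0: Mz\le d\}$. We write $y\prec z$ for the lexicographic order: $y_j<z_j$ at the first index $j$ where the vectors differ. Every nonempty face of $P$ has a lexicographically smallest point, which is a vertex.

**Definition 8** *A point $z\in P$ is* stable *if no $y\in P$ satisfies both $y\prec z$ and $\operatorname{supp}y\subseteq\operatorname{supp}z$. Consider the hypergraph formed by the supports of the nonzero rows that are tight at $z$. The vertex sets of its connected components are the* blocks *of $z$. The smallest index in a block is its* leader. *The non-leaders of all blocks are divided into the set $\operatorname{In}(z)$ of those with $z_j>0$ and the set $\operatorname{Out}(z)$ of those with $z_j=0$.*

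If $z$ is stable, every index in $\operatorname{supp}z$ lies in a block, since otherwise that entry could be decreased. A connected hypergraph with edges $E_1,\dots,E_t$ has at most $1+\sum_h(|E_h|-1)$ vertices. So, if $r_i$ denotes the number of nonzeros in row $i$, then

$$|\operatorname{In}(z)|+|\operatorname{Out}(z)|\le\sum_i(r_i-1), \tag{2}$$

where the sum runs over the nonzero rows tight at $z$.

**Lemma 9** *Let $K$ be a block of a stable point $z$, and let $y\in P$ satisfy $y[K]\prec z[K]$. Then $K$ contains an index in $\operatorname{Out}(z)\cap\operatorname{supp}y$.*

**Proof.** Let $z'$ agree with $y$ on $K$ and with $z$ elsewhere. Then $z'\ge0$ and $z'\prec z$. Every row tight at $z$ has its support inside $K$ or disjoint from $K$, so $z'$ satisfies it. Hence, for small $\delta>0$, the point $z+\delta(z'-z)$ lies in $P$ and precedes $z$. By stability there is some $u\in K$ with $z_u=0<y_u$.

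At the first index $j\in K$ where $y$ and $z$ differ we have $y_j<z_j$. Thus $u>j$, and $u$ is not the leader of $K$. $\diamond$

The index found in Lemma 9 might be a leader for $y$. The following lemma overcomes this by exchanging the roles of the two points.

**Lemma 10** *For distinct stable points $y$ and $z$, at least one of the sets $\operatorname{In}(y)\cap\operatorname{Out}(z)$ and $\operatorname{In}(z)\cap\operatorname{Out}(y)$ is nonempty.*

**Proof.** Consider the set

$$X=(\operatorname{Out}(z)\cap\operatorname{supp}y)\ \cup\ (\operatorname{Out}(y)\cap\operatorname{supp}z).$$

We first show that $X\ne\emptyset$. Say $y\prec z$, and let $j$ be the first index where they differ. Then $z_j>0$, so $j$ lies in a block $K$ of $z$, and $y[K]\prec z[K]$. Lemma 9 gives an element of $X$.

Now let $u$ be the largest element of $X$. We no longer use the order of $y$ and $z$, so by symmetry we may assume $u\in\operatorname{Out}(z)\cap\operatorname{supp}y$. Suppose that $u\notin\operatorname{In}(y)$. Then $u$ is the leader of a block $K'$ of $y$. As $z_u=0<y_u$, we have $z[K']\prec y[K']$. Lemma 9, with the roles exchanged, gives an index $u'\in K'\cap\operatorname{Out}(y)\cap\operatorname{supp}z$. It is not the leader of $K'$, so $u'>u$. This contradicts the choice of $u$. Hence $u\in\operatorname{In}(y)\cap\operatorname{Out}(z)$. $\diamond$

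Lemma 10 says that the pairs $(\operatorname{In}(z),\operatorname{Out}(z))$ are weakly cross-intersecting, so Tuza's inequality [12] applies. We include its short proof in the form we need. Put $p=1/2$ if $r=2$, and $p=1/(r-1)$ if $r\ge3$. Then

$$p\le\tfrac12,\qquad p(1-p)^{r-2}=\beta_r^{-1},\qquad (1-p)^r\ge\tfrac18 .$$

The last bound follows from $(1-1/t)^t\ge1/4$ for $t\ge2$.

**Lemma 11** *Let $g\ge0$, and let $Z$ be a set of stable points. Suppose that each $z\in Z$ is given a number $s(z)$ with*

$$|\operatorname{In}(z)|\le s(z),\qquad|\operatorname{In}(z)|+|\operatorname{Out}(z)|\le(r-1)s(z)+g .$$

*Then $\sum_{z\in Z}\beta_r^{-s(z)}\le(1-p)^{-g}$.*

**Proof.** Put every index into a random set $U$ independently with probability $p$. For $z\in Z$, consider the event that $U$ contains $\operatorname{In}(z)$ and avoids $\operatorname{Out}(z)$. By Lemma 10 these events are pairwise disjoint. Since $p/(1-p)\le1$, the event for $z$ has probability

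$$\Big(\frac p{1-p}\Big)^{|\operatorname{In}(z)|}(1-p)^{|\operatorname{In}(z)|+|\operatorname{Out}(z)|}\ \ge\ \Big(\frac p{1-p}\Big)^{s(z)}(1-p)^{(r-1)s(z)+g}=\beta_r^{-s(z)}(1-p)^g .$$

The probabilities sum to at most 1. $\diamond$

**Theorem 12** *For a system of $r$-sparse linear inequalities, $\sum_S\beta_r^{-|S|}\le1$, where $S$ ranges over all minimal feasible sets. In particular, at most $\beta_r^k$ of them have size at most $k$.*

**Proof.** By Lemma 7 we may work with the nondegenerate system $Ax\le b'$. For a minimal feasible set $S$, let $z$ be the lexicographically smallest nonnegative solution with support in $S$. It is stable, and its support equals $S$ by minimality. So different sets give different points. At most $|S|$ rows are tight at $z$. By (2), Lemma 11 applies with $s(z)=|S|$ and $g=0$. $\diamond$

## 4 An Enumeration Algorithm for Systems of Inequalities

Theorem 12 does not yet tell us how to find the sets. We embed them in a larger family that obeys almost the same bound and can be generated by adding one column at a time. The tool is a single simplex step.

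**Lemma 13** *Let $P$ be given by a nondegenerate system, let $z\in P$ be stable, and let $y\in P$ with $y\prec z$. Then there are $j\in\operatorname{supp}y$ and $y'\in P$ with $y'\prec z$ and $\operatorname{supp}y'\subseteq\operatorname{supp}z\cup\{j\}$.*

**Proof.** Let $N$ be the number of variables. The point $z$ is the lexicographic minimum of a face, hence a vertex. Exactly $N-|\operatorname{supp}z|$ sign constraints and at most $|\operatorname{supp}z|$ rows are tight at $z$. Therefore exactly $N$ constraints are tight, and they are linearly independent.

For each tight constraint $l$, let $v_l$ be the direction in which the slack of $l$ grows at unit rate while the other tight constraints stay tight. Then $y-z=\sum_l\lambda_lv_l$, where $\lambda_l\ge0$ is the slack of $y$ in $l$. Since $y-z\prec0$, some $l$ has $\lambda_l>0$ and $v_l\prec0$. For small $\delta>0$, the point $y'=z+\delta v_l$ lies in $P$ and precedes $z$.

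By stability, $y'$ has a nonzero entry outside $\operatorname{supp}z$. So $l$ is the sign constraint of some index $j$. This $j$ is the only new index in the support, and $y_j=\lambda_l>0$. $\diamond$

We now introduce the rows one by one. An extra variable $x_0$, which comes first in the lexicographic order, absorbs the violation of the newest row. With $a_h$ denoting row $h$ of $A$, define for $i=1,\dots,m$

$$Q_i=\{(x_0,x)\ge0:\ a_hx\le b'_h\ \text{ for } h<i,\quad a_ix-x_0\le b'_i\}.$$

These systems are nondegenerate by Lemma 7.

**Definition 14** *For $U\subseteq\{1,\dots,n\}$, let $i(U)$ be the largest $i\le m$ such that $Q_i$ has a point with support in $U\cup\{0\}$. Let $z(U)$ be the lexicographically smallest such point of $Q_{i(U)}$. The* value *of $U$ is $\omega(U)=(-i(U),z(U))$, and values are compared lexicographically. We call $U$* relevant *if $\operatorname{supp}z(U)\setminus\{0\}=U$.*

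The index $i=1$ always qualifies, and the empty set is relevant. We can compute $\omega(U)$ by at most $m$ feasibility tests and $n+1$ successive linear programs. Their optimal values are the coordinates of one vertex of $Q_{i(U)}$, so the total time is polynomial. We need three simple facts.

(a) If $U\subseteq U'$, then $\omega(U')\preceq\omega(U)$. This is clear from the definition.

(b) The set $V=\operatorname{supp}z(U)\setminus\{0\}$ has $\omega(V)=\omega(U)$, and hence it is relevant. Indeed, the point $z(U)$ shows $\omega(V)\preceq\omega(U)$, and (a) gives the reverse.

(c) Every minimal feasible set $S$ is relevant. Indeed, $i(S)=m$ and $z(S)_0=0$, so $z(S)$ solves $Ax\le b'$, and its support is $S$ by minimality.

**Lemma 15** *There are at most $8m\beta_r^k$ relevant sets of size at most $k$.*

**Proof.** Fix $i$, and consider the relevant sets $V$ with $i(V)=i$. The points $z=z(V)$ are distinct stable points of $Q_i$. The index 0 is the leader of any block containing it, so $\operatorname{In}(z)\subseteq V$. At most $|V|+1$ rows are tight at $z$. The last row of $Q_i$ has at most $r+1$ nonzeros, and the others have at most $r$. Hence (2) gives

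$$|\operatorname{In}(z)|+|\operatorname{Out}(z)|\le(r-1)(|V|+1)+1=(r-1)|V|+r .$$

Lemma 11 with $s(z)=|V|$ and $g=r$ yields $\sum_V\beta_r^{-|V|}\le8$. Now sum over $i$. $\diamond$

The next argument follows the pattern of [10].

**Lemma 16** *Every nonempty relevant set $S$ contains a column $j$ such that $S\setminus\{j\}$ is relevant.*

**Proof.** Among the proper subsets of $S$, choose $V$ with the smallest value. By (b) we may take $V$ relevant. Distinct relevant sets have distinct values, so $\omega(S)\prec\omega(V)$ by (a). Put $i=i(V)$.

We claim that $Q_i$ has a point $y\prec z(V)$ with support in $S\cup\{0\}$. If $i(S)=i$, take $y=z(S)$. Otherwise $i<i(S)\le m$. Then $z(V)_0>0$, since otherwise the first $i$ rows could be satisfied within $V$, which would give $i(V)>i$. Obtain $y$ from $z(S)$ by setting entry 0 to zero. This point satisfies the first $i$ rows, so it lies in $Q_i$, and it precedes $z(V)$.

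Lemma 13 now gives an index $j\in S\cup\{0\}$ and a point $y'\prec z(V)$ of $Q_i$ with support in $V\cup\{0,j\}$. By the definition of $z(V)$, we have $j\notin V\cup\{0\}$. Thus $j\in S\setminus V$ and $\omega(V\cup\{j\})\prec\omega(V)$. By the choice of $V$, the set $V\cup\{j\}$ cannot be a proper subset of $S$. Hence $V=S\setminus\{j\}$. $\diamond$

**Theorem 17** *For a system of $r$-sparse linear inequalities, the minimal feasible sets of size at most $k$ can be listed without repetition in $O^*(\beta_r^k)$ time and polynomial space.*

**Proof.** Define the parent of a nonempty relevant set $S$ to be $S\setminus\{j\}$, for the smallest $j$ allowed by Lemma 16. This makes the relevant sets into a tree with root $\emptyset$, in which depth equals cardinality. The children of $V$ are found in polynomial time: for every $j\notin V$, test whether $V\cup\{j\}$ is relevant and has parent $V$.

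Traverse the tree depth first, down to depth $k$. Output a visited set if it is sufficient and loses this property on deletion of any one column. This is tested by linear programming. By (c), every minimal feasible set of size at most $k$ is output exactly once. Lemma 15 bounds the number of visited sets, and only the current path has to be stored. $\diamond$

## 5 Systems with Many Minimal Feasible Sets

To show that the bases are optimal, we need instances so small that the polynomial factor cannot absorb the output size. We use disjoint copies of a fixed system. A minimal feasible set of the union consists of one minimal feasible set from each copy.

**Proposition 18** *Fix $r\ge2$.*

*(i) For every $k$, some system of $k$ equations with an $r$-sparse $0,1$-matrix has $r^k$ minimal feasible sets of size $k$.*

*(ii) Let $1\le c<\beta_r$. For infinitely many $k$, some system of $r$-sparse inequalities has more than $c^k$ minimal feasible sets of size $k$. These systems have $O(k)$ rows and columns, and integer entries bounded independently of $k$.*

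*Hence no algorithm that lists the sets explicitly achieves a smaller base in Theorem 5 or Theorem 17.*

**Proof.** For (i), take $k$ disjoint copies of $x_1+\dots+x_r=1$. Writing each equation as two inequalities also proves (ii) for $r=2$.

For $r\ge3$, take the complete $(r-1)$-ary tree with $h$ levels and root $\rho$. Introduce a variable for every node, and impose the $r$-sparse inequalities

$$x_\rho\ge h,\qquad\quad x_v\le1+\sum_{u\text{ child of }v}x_u\quad\text{for every node }v .$$

Let $x$ be a nonnegative solution, and let $D$ be the set of nodes whose entire path to the root lies in $\operatorname{supp}x$. A child of a node in $D$ either lies in $D$ or has value zero. Adding the inequalities of the nodes in $D$ therefore gives $x_\rho\le|D|$. So $\operatorname{supp}x$ contains a subtree with $h$ nodes that includes $\rho$.

Conversely, every such subtree $D$ is feasible. For $v\in D$, let $x_v$ be the number of descendants of $v$ in $D$, including $v$, and set the other variables to zero.

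Thus the minimal feasible sets are exactly these subtrees. They correspond to the $(r-1)$-ary trees with $h$ nodes, whose number is the Fuss–Catalan number [8, Section 2.3.4.4]

$$F_h=\frac1{(r-2)h+1}\binom{(r-1)h}{h}.$$

By Stirling's formula, $F_h^{1/h}\to\beta_r$. Fix $h$ with $F_h>c^h$, and take $k/h$ disjoint copies for any multiple $k$ of $h$. $\diamond$

The inequality systems in [5] have nonnegative coefficients and mixed relations. Theorem 17 covers them, but the tree example is not of this kind. Even in that class, the base $r$ is out of reach for large $r$.

**Proposition 19** *There are numbers $c_r=(1/\ln2-o(1))\,r$, as $r\to\infty$, with the following property. For every fixed $r$ and infinitely many $k$, some system of $O(k)$ inequalities, with relations $\le$ and $\ge$ and an $r$-sparse $0,1$-matrix, has at least $c_r^k$ minimal feasible sets of size $k$.*

**Proof.** Take $r$ disjoint groups of $r$ variables. Require the sum in every group to be at least 1. For every choice of one variable per group, require the sum of the chosen variables to be at most a number $B$, to be fixed below.

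Suppose that a set $C$ has $t_h$ columns in group $h$. If $t_h\ge1$, the largest variable of this group must be at least $1/t_h$, and equality is possible. So $C$ is sufficient exactly if all $t_h\ge1$ and $\sum_h1/t_h\le B$. In particular, $C$ is minimal feasible if all $t_h\geq 1$ and $\sum_h1/t_h=B$.

Let $w=2^{1/r}-1$. Since $(1+w)^r-1=1$, the weights $w^{|C|}$ form a probability distribution on the sets that meet all groups. The expected size is $r\cdot rw(1+w)^{r-1}\le2r$, because $rw\le1$. By Markov's inequality, the sets of size at most $4r$ have total weight at least $1/2$.

Classify these sets by the multiset $\{t_1,\dots,t_r\}$. It is a partition of an integer at most $4r$, so there are $e^{O(\sqrt r)}$ classes [7]. Some class has weight at least $e^{-O(\sqrt r)}$. Its members have a common size $k_0\ge r$, so their number is at least

$$e^{-O(\sqrt r)}\,w^{-k_0}\ \ge\ \big(e^{-O(1/\sqrt r)}/w\big)^{k_0}.$$

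Let $B$ be their common value of $\sum_h1/t_h$. Then they are all minimal feasible. Finally, note that $1/w=(1+o(1))\,r/\ln2$, and take disjoint copies. $\diamond$

## 6 Conclusions

For explicit listing with coefficients of arbitrary sign, the best base is now known for every $r\ge2$: it is $r$ for equations and $\beta_r$ for inequalities. For equations the answer is the same for nonnegative matrices. For mixed inequalities with nonnegative coefficients we have only located the base between $(1/\ln2-o(1))r$ and $\beta_r<e(r-1)$.

Our lower bounds rest on the output size. They leave room for faster algorithms that find one sparse solution, count the minimal feasible sets, or describe them in compressed form. The kernel question for non-binary matrices raised in [5] is not addressed here.
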